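# Non-Convergence of Entropic Schemes for Gradient Flows in Lipschitz Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier, Duval, Peyré and Schmitzer proved that the entropic JKO scheme for $\partial_t\rho=\Delta\rho^m+\operatorname{div}(\rho\nabla v)$, with $v$ Lipschitz, converges along subsequences when the regularization $\varepsilon$ and the time step $\tau$ satisfy $\varepsilon|\log\varepsilon|=O(\tau^2)$. We show that subsequences cannot be avoided. For $m>2$ and in dimension $n\ge3$, we construct a time-independent Lipschitz potential and a smooth initial density for which the scheme has no limit along any continuous rule $\varepsilon(\tau)=o(\tau)$. This includes the classical JKO scheme, $\varepsilon=0$. On a sequence of parameter bands, all but an arbitrarily small prescribed fraction of the mass is sent alternately to two disjoint sets. The potential can be taken in $C^{1,\beta}$ for any $\beta<1-2/m$. The restrictions on $m$ and $\beta$ are optimal: if $1<m\le2$, or if the potential is also $C^{1,1-2/m}$, no extraction is needed under the original condition on $\varepsilon$.

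## 1. Introduction

### 1.1. Motivation

The scheme of Jordan, Kinderlehrer and Otto (JKO) [15] builds solutions of diffusion equations by successive minimization in the Wasserstein space. Its entropic version [19] can be computed by matrix scaling. The convergence theorem of Carlier, Duval, Peyré and Schmitzer [6] for this version has two notable features. It allows any non-negative Lipschitz potential, and it identifies only cluster points. Its authors obtain convergence of the whole sequence when the limit equation has a unique solution, for example under displacement semiconvexity.

A computation cannot extract a subsequence, so one would like to remove this proviso. Each step has a unique minimizer, and the scheme is order preserving and contractive in $L^1$. It is therefore plausible that the scheme selects a solution even if the equation has several. Failing that, a larger entropic blur might do so, in the manner of a vanishing viscosity. We show that both expectations are false.

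### 1.2. Related Work

*Entropic JKO schemes.* On the torus and for $C^2$ potentials, Baradat, Hraivoronska and Santambrogio [5] relaxed the condition of [6] to $\varepsilon=o(\tau)$. They also showed that a positive limit of $\varepsilon/\tau$ adds a linear diffusion. Baradat and Cherf [4] obtained rates under convexity assumptions, building on the theory of [3]. The $L^1$ contraction of the JKO step is due to Jacobs, Kim and Tong [14], and a comparison principle covering entropic steps to Léger and Sylvestre [17]. Lemma 2.5 is a variant of these results.

*Porous medium equations with rough drifts.* Bounded solutions with bounded drift are Hölder continuous [16]. For $m\le2$ the convective flux is a locally $\frac12$-Hölder function of $\rho^m$, which is the classical setting for $L^1$ contraction [18]. Hwang, Kang and Kim [13, Remark 2.20] note that they do not know uniqueness in their solution class without a Lipschitz bound on the drift.

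*Lack of selection for linear transport.* Cascades through infinitely many scales go back to Aizenman [1] and Depauw [12]. Smoothing the velocity field need not select a solution [8, 11]. Neither does vanishing diffusivity, as shown by Colombo, Crippa and Sorella [9]. From [9] we borrow the idea of inserting swaps at separated scales, so that the outcome depends on the parity of the number of swaps that are resolved. These works concern linear equations with divergence-free fields. Here the field must be an autonomous gradient, the nonlinear diffusion persists in the limit, and the approximation is an implicit scheme with two parameters.

### 1.3. Contribution

Our main contribution (Theorem 2.2) is an example, for $n\ge3$ and $m>2$, within the assumptions of [6]. The quadrant of parameters $(\tau,\varepsilon/\tau)$ contains nested L-shaped bands shrinking to the origin. Even bands send nearly all the mass to one set, and odd bands send it to a disjoint set. A continuous path to the origin crosses all but finitely many of them.

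The mechanism is as follows. A stream descends through valleys that branch repeatedly. At scale $r$ there are almost $r^{-n}$ valleys, of depth $r^{1+\beta}$, so a unit flux has density about $r^{1-\beta}$. The pressure $r^{(1-\beta)(m-1)}$ is negligible against the depth exactly when $\beta<1-2/m$. Two interlaced systems of valleys then collect the stream. At certain scales a thin layer exchanges the two systems. The scheme crosses the first layer that it cannot resolve, either in one jump or by entropic diffusion, and misses all later exchanges.

As a complement, Theorem 5.1 shows that no such example exists for $1<m\le2$ or for Lipschitz potentials of class $C^{1,1-2/m}$. We do not settle the dimensions $n\le2$ below this threshold.

### 1.4. Notation

Points of $\mathbb R^n$ are $x=(x',z)$ with $z=x_n$, and $\mathcal C=[-1,1]^n$. For a cube $B$, the cube $tB$ is its concentric dilate. We write $\mathcal P$ for the probability densities in $L^m(\mathbb R^n)$ with finite second moment. They have finite entropy $H(\rho)=\int\rho\log\rho$. We set
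$$\pi(s)=\tfrac m{m-1}s^{m-1},\qquad G_\varepsilon(x)=\varepsilon^{-n/2}e^{-|x|^2/2\varepsilon}.$$
For a Markov kernel $P$, we put $fP(y)=\int f(x)P(x,y)\,dx$ and $Pf(x)=\int P(x,y)f(y)\,dy$.

## 2. The Entropy Regularized Scheme

### 2.1. Set-up

Let $m>1$, let $v\ge0$ be Lipschitz, and define
$$F(\rho)=\int\Big(v\rho+\frac{\rho^m}{m-1}\Big),\qquad W_\varepsilon^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^2\,d\gamma+\varepsilon H(\gamma).$$
Here $\Pi(\mu,\nu)$ is the set of couplings, and the entropy is omitted when $\varepsilon=0$. For $\mu\in\mathcal P$, let $S_{\varepsilon,\tau}\mu$ be the unique minimizer of $\frac1{2\tau}W_\varepsilon^2(\mu,\cdot)+F$. Given $\rho_0\in\mathcal P$, put $\rho^{\varepsilon,\tau}(t)=S_{\varepsilon,\tau}^{\lfloor t/\tau\rfloor}\rho_0$.

**Theorem 2.1** ([6, Proposition 3.14 and Theorem 3.16]). *Consider a sequence of parameters with*
$$\varepsilon,\tau\to0,\qquad 0<\varepsilon|\log\varepsilon|\le C\tau^2. \tag{2.1}$$
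*A subsequence of $\rho^{\varepsilon,\tau}$ converges in $L^m((0,T)\times\mathbb R^n)$. Every such limit is a distributional solution of*
$$\partial_t\rho=\Delta\rho^m+\operatorname{div}(\rho\nabla v),\qquad\rho(0)=\rho_0. \tag{2.2}$$

Our main result is the following.

**Theorem 2.2.** *Let $n\ge3$, $m>2$, $0\le\beta<1-2/m$ and $0<\delta<1/2$. There exist*

- *a Lipschitz potential $v\ge0$, constant outside a ball, smooth outside a compact null set, and of class $C^{1,\beta'}$ for all $0<\beta'<\beta$,*
- *a probability density $\rho_0\in C_c^\infty(\mathbb R^n)$ and disjoint compact sets $E_0,E_1$,*
- *numbers $0<T_0<T$, $c_1,c_2>0$ and $\vartheta\in(0,1)$,*

*with the following property. If an integer $k\ge0$ and parameters $\tau>0$, $\varepsilon\ge0$ satisfy*
$$\frac12\le\max\Big\{\frac{\tau}{c_1\vartheta^{(1-\beta)k}},\ \frac{\varepsilon/\tau}{c_2\vartheta^{(1+\beta)k}}\Big\}\le1, \tag{2.3}$$
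*then*
$$\int_{E_{k\bmod2}}\rho^{\varepsilon,\tau}(t)\ge1-\delta\qquad\text{for all }t\in[T_0,T].$$

**Corollary 2.3.** *For these data the following statements hold.*

1. *If $\varepsilon:(0,1]\to[0,\infty)$ is continuous and $\varepsilon(\tau)=o(\tau)$, then $\rho^{\varepsilon(\tau),\tau}$ has no limit in $\mathcal D'((0,T)\times\mathbb R^n)$ as $\tau\to0$.*
2. *If $\beta=0$, the same holds for every function $\varepsilon(\tau)=o(\tau^2)$, continuous or not. This covers every rule obeying (2.1).*
3. *Problem (2.2) has two distinct solutions, both limits of the scheme under (2.1).*

*Proof.* For 1, fix a large $k$. The maximum in (2.3) is continuous in $\tau$, exceeds $1$ at $\tau=1$, and tends to $0$ with $\tau$. It therefore equals $1$ at some $\tau\le c_1\vartheta^{(1-\beta)k}$. Since $\delta<1/2$, even and odd $k$ cannot give the same limit.

For 2, the choice $\tau=c_1\vartheta^k$ satisfies (2.3) for large $k$. For 3, take $\tau=c_1\vartheta^{(1-\beta)k}$ and $\varepsilon>0$ small enough, and apply Theorem 2.1 to each parity. ∎

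The proof of Theorem 2.2 occupies Sections 3 and 4.

### 2.2. Preliminary Results

For $\varepsilon>0$ and a function $\varphi$, define the Markov kernel
$$P_\varphi(x,y)=\frac1{Z_\varphi(x)}\exp\Big(-\frac{|x-y|^2+2\tau\varphi(y)}\varepsilon\Big),$$
where $Z_\varphi(x)$ is the normalizing constant.

**Lemma 2.4** (Euler–Lagrange Equation). *If $\varepsilon>0$ and $\nu=S_{\varepsilon,\tau}\mu$, then $\nu=\mu P_{v+\pi(\nu)}$.*

*Proof.* The optimal plan $\gamma$ minimizes $\int|x-y|^2d\gamma+\varepsilon H(\gamma)+2\tau F(\gamma_2)$ among plans with first marginal $\mu$, where $\gamma_2$ is the second marginal. Mix $\gamma$ with the product of $\mu$ and a Gaussian. Since $s\log s$ has slope $-\infty$ at $0$, we find $\gamma>0$ a.e. on $\{\mu>0\}\times\mathbb R^n$.

Next, differentiate along $(1+tg)\gamma$, where $g$ is bounded and $\int g\gamma\,dy=0$. Dominated convergence applies because $\nu\in L^m$. It follows that $|x-y|^2+\varepsilon\log\gamma+2\tau(v+\pi(\nu))(y)$ depends only on $x$. Hence $\gamma(x,y)=\mu(x)P_{v+\pi(\nu)}(x,y)$. ∎

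**Lemma 2.5** (Comparison). *Let $\varepsilon>0$ and $\mu\in\mathcal P$. For measurable $\sigma,\sigma':\mathbb R^n\to[0,\infty)$,*
$$\|(S_{\varepsilon,\tau}\mu-\sigma')_+\|_1\le\|(\mu-\sigma)_+\|_1+\|(\sigma P_{v+\pi(\sigma')}-\sigma')_+\|_1 .$$
*In particular, $S_{\varepsilon,\tau}$ is an $L^1$ contraction.*

*Proof.* Let $\nu=S_{\varepsilon,\tau}\mu$, $E=\{\nu>\sigma'\}$ and $P=P_{v+\pi(\sigma')}$. Replacing $\nu$ by $\sigma'$ increases the unnormalized kernel on $E$ and does not increase it elsewhere. So $P_{v+\pi(\nu)}(x,E)\le P(x,E)$ for all $x$, and
$$\int_E(\nu-\sigma')\le\int_E(\mu-\sigma)P+\int_E(\sigma P-\sigma').$$
This proves the inequality. For the contraction, take $\sigma\in\mathcal P$ and $\sigma'=S_{\varepsilon,\tau}\sigma$. ∎

**Lemma 2.6.** *For fixed $\tau$ and $\mu\in\mathcal P$, we have $S_{\varepsilon,\tau}\mu\rightharpoonup S_{0,\tau}\mu$ in $L^m$ as $\varepsilon\to0$.*

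*Proof.* By [6, Theorem 2.7], $W_\varepsilon^2(\mu,\nu)\to W_0^2(\mu,\nu)$ whenever both densities have finite entropy and second moment. The usual lower bound on entropy also gives
$$W_\varepsilon^2(\mu,\nu)\ge W_0^2(\mu,\nu)-C_\mu\,\varepsilon\Big(1+\int|y|^2\nu\Big).$$
Thus the densities $S_{\varepsilon,\tau}\mu$ have bounded moments and $L^m$ norms, and they form a minimizing family for the problem with $\varepsilon=0$. That problem is lower semicontinuous and strictly convex. ∎

## 3. Construction of the Potential

In Sections 3 and 4, the numbers $n,m,\beta$ are as in Theorem 2.2.

### 3.1. Tubes

**Definition 3.1.** A *tube* is a set
$$\{(c(z)+D(z)\xi,\,z):\ \xi\in[0,1]^{n-1},\ z_0\le z\le z_1\},$$
where $c$ and $D$ are smooth and $D$ is diagonal with positive entries. We call $\xi$ the *label*. The tube is *straight* where $c$ and $D$ are constant. A function $\Phi$ *drives* the tube if, in its interior, $\Phi$ is smooth, $\sup\partial_z\Phi<0$, and $\nabla\Phi$ is tangent to the curves of constant label.

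In that case, for every smooth function $\chi$ of the label,
$$\operatorname{div}\Big(\frac{\chi(\xi)}{|\partial_z\Phi|\det D}\,\nabla\Phi\Big)=0\quad\text{inside the tube.} \tag{3.1}$$
Indeed, the field equals $-\chi(\xi)(c'+D'\xi,1)/\det D$. So (3.1) is the continuity equation with $z$ as time.

**Lemma 3.2.** *Suppose that only the $i$-th entries of $c$ and $D$ vary, and only for $z$ in a compact interval $I$. Then the tube is driven by a function $\phi(x_i,z)$, smooth on $\mathbb R^2$, with $\phi=-z$ for $z\notin I$ and $-\phi\in I$ for $z\in I$.*

*Proof.* Put $\xi_i(t,z)=(t-c_i(z))/D_{ii}(z)$ on $\mathbb R^2$, and solve
$$\partial_tZ=\frac{\partial_z\xi_i}{\partial_t\xi_i}(t,Z),\qquad Z(0,s)=s.$$
The right-hand side vanishes for $Z\notin I$. Solutions are therefore global, and $Z(t,\cdot)$ is an increasing diffeomorphism equal to the identity outside $I$. Define $\phi(t,Z(t,s))=-s$. The level curves of $\phi$ are tangent to $\nabla\xi_i$, so $\nabla\phi\cdot\nabla\xi_i=0$. Also $\partial_z\phi<0$. ∎

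We use this lemma in two ways.

*Moves.* Replace $\phi$ by $-z+\psi(x')(\phi+z)$, where the cutoff $\psi$ equals $1$ near the cross-sections over $I$ and is supported in a box slightly larger than their union. The new function still drives the tube, and still takes values in $-I$ when $z\in I$. It differs from $-z$ only on the product of that box with $I$, which we call the *block* of the move. Moves with disjoint blocks can be combined.

*Splittings.* Suppose that straight tubes fill a box, and that the hyperplane $\{x_i=t_0\}$ bisects the box without entering any tube. Translate the upper half slightly away from the hyperplane, and translate the lower half symmetrically. If $\phi$ drives the first motion, then $\phi(t_0+|x_i-t_0|,z)$ drives both. We localize it as above.

To smooth a splitting at scale $\eta$, replace $|t|$ by $\eta g(t/\eta)$, where $g$ is smooth and $g(t)=|t|$ for $|t|\ge1$. Two halves are merged in the same way, using the reversed translation.

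### 3.2. Cells

Fix two disjoint closed axis-parallel cubes $Q_0,Q_1\subset(-\frac14,\frac14)^{n-1}$ of equal size, called the *ports*.

**Definition 3.3.** A *cell* consists of $N$ cubes $B_i=c_i+\lambda\mathcal C$, called its *children*, a permutation $\varsigma$ of $\{0,1\}$, a family of $3N$ tubes and a Lipschitz function $\Phi$ on $\mathbb R^n$. The cubes $2B_i$ are disjoint and lie in $\frac18\mathcal C$. Each port is divided into $N$ congruent subcubes. We require the following.

**(C1)** $\Phi+z$ is supported in the interior of $\frac12\mathcal C$, and $|\Phi|\le\frac12$ on $\frac12\mathcal C$. Moreover $\Phi(c_i+\lambda y)=-\lambda^{1+\beta}y_n$ for $y\in2\mathcal C$.

**(C2)** The *inlet* of $B_i$ is a tube from the $i$-th subcube of $Q_0\times\{-2\}$ to $c_i+\lambda(Q_0\times\{-\frac12\})$. For $a\in\{0,1\}$, its *outlet $a$* is a tube from $c_i+\lambda(Q_a\times\{\frac12\})$ to the $i$-th subcube of $Q_{\varsigma(a)}\times\{2\}$. These three tubes are straight for $|z|\ge\frac12$ and at the heights of $2B_i$, and they meet no other $2B_{i'}$. All tubes lie over $(-\frac14,\frac14)^{n-1}$, have disjoint interiors, and are driven by $\Phi$.

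**(C3)** Outside a compact set $\Sigma$ that misses the interiors of the tubes, $\Phi$ is smooth with bounded derivatives of each positive order. For $0<\eta\le1$ there is a smooth $\Phi_\eta$ satisfying (C1), equal to $\Phi$ at distance at least $\eta$ from $\Sigma$, with $|\nabla^l\Phi_\eta|\le C_l\eta^{1-l}$ for $l\ge1$.

**Proposition 3.4.**

1. *(Branching cell.) For every small $\lambda$ there is a cell with $\varsigma=\mathrm{id}$ and $N\ge c(n)\lambda^{-n}$.*
2. *(Switch.) For every $0<h\le\frac18$ there is a cell with the single child $\frac h{16}\mathcal C$, with $\varsigma$ the transposition and $\Sigma=\emptyset$. It satisfies $\Phi=-z$ for $|z|\ge h$, $|\Phi|\le h$ for $|z|\le h$, and $|\nabla\Phi|\le C(n)$.*

*Proof.* 1. Place the centres on a grid of spacing $5\lambda$. Keep $N$ of them, where $N$ is the largest available power of $2^{n-1}$. In the layer $-\frac12<z<-\frac38$, successive small splittings separate $Q_0$ into $N$ disjoint subcubes. In the layer $\frac38<z<\frac12$, mergings assemble each of the two ports from $N$ disjoint subcubes.

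It remains to join $3N$ pairs of disjoint horizontal boxes, which lie in the planes $z=\pm\frac14$ or on faces of the cubes $2B_i$. Join the centres of each pair by a graph over $z$ that is vertical near its ends and otherwise runs in the interior of $\frac14\mathcal C\setminus\bigcup2B_i$. This is possible because empty horizontal layers and vertical corridors separate the cubes. Since $n\ge3$, a generic perturbation makes the graphs disjoint.

Shrink each box just after its lower end, and dilate it just before its upper end, one coordinate at a time. In between, the tube is as thin as we wish, and it follows its graph by small translations along the axes. All these moves can be given disjoint blocks that avoid the cubes $2B_i$ and the other tubes. We obtain a function $\Phi^0$ that drives every tube and equals $-z$ near each $2B_i$.

Finally we adjust the heights. Let $\Psi_i$ be an increasing diffeomorphism of $\mathbb R$, equal to the identity outside $(-\frac14,\frac14)$, with
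$$\Psi_i(t)=\lambda^\beta(t+c_{i,n})\qquad\text{for }|t+c_{i,n}|\le2\lambda .$$
Let $\psi_i$ be cutoffs with disjoint supports in the interior of $\frac12\mathcal C$, such that $\psi_i=1$ near $2B_i$ and near the parts of its three tubes in $\{|z|\le\frac14\}$. Set
$$\Phi=\Phi^0+\sum_i\psi_i\,\big(\Psi_i(\Phi^0)-\Phi^0\big).$$
The correction vanishes for $|z|\ge\frac14$, and composition with $\Psi_i$ preserves gradient lines. So (C1) and (C2) hold. For (C3), let $\Sigma$ consist of the bisecting hyperplanes intersected with their blocks, and smooth each splitting and merging.

2. Here $\lambda=h/16$. Route the three tubes as above, with all blocks in $(-\frac14,\frac14)^{n-1}\times\{\frac h4<|z|<\frac h2\}$. This gives a smooth $\Phi^0$. Choose an odd smooth $\Psi$ with $0<\Psi'\le4$ such that

- $\Psi(t)=\lambda^\beta t$ for $|t|\le h/8$,
- $\Psi'(t)\le1/\|\nabla\Phi^0\|_\infty$ for $h/4\le|t|\le h/2$,
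- $\Psi(t)=t$ for $|t|\ge h$.

Then $|\nabla(\Psi\circ\Phi^0)|\le4$. Set $\Phi=-z+\psi(x')(\Psi(\Phi^0)+z)$, where $\psi$ is a fixed cutoff equal to $1$ on $[-\frac14,\frac14]^{n-1}$ and supported in $(-\frac12,\frac12)^{n-1}$. ∎

For each cell, fix $c_0\in(0,\lambda/100)$ with the following property. A point of a tube whose label is at distance $t$ from $\partial[0,1]^{n-1}$ is at distance at least $3c_0t$ from the lateral boundary of that tube.

### 3.3. The Potential

Fix once and for all a branching cell with
$$\lambda^{1-\beta}\le\tfrac12,\qquad(N\lambda^{n-1+\beta})^{1-m}\lambda^{-1-\beta}\le\tfrac14. \tag{3.2}$$
This is possible because the second expression is $O(\lambda^{m-2-m\beta})$ and $\beta<1-2/m$. Until the end of Section 4, a constant $C$ depends only on $n,m,\beta$ and this cell, unless other dependences are shown.

The remaining parameters will be chosen in the order
$$\theta,\quad d_*,\quad h,\quad p,\quad L,\quad\kappa,\quad k_0. \tag{3.3}$$
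Here $\theta,d_*,h,\kappa$ are small, with $(h/16)^{1-\beta}\le\frac12$, and $p,L,k_0$ are large integers.

Generation $j\ge0$ uses the switch if $j\in\{p,2p,\dots\}$, and the branching cell otherwise. Denote its data by $N_j,\lambda_j,\varsigma_j,\Phi^j$. Put $r_0=1$ and $r_{j+1}=\lambda_jr_j$. The only cube of generation $0$ is $\mathcal C$. The cubes of generation $j+1$ are the rescaled children of the cubes $c+r_j\mathcal C$ of generation $j$.

Let $v_0\in C_c^\infty$ equal $-z$ on $(L+6)\mathcal C$. Obtain $v_{j+1}$ from $v_j$ by setting
$$v_{j+1}(c+r_jy)=r_j^{1+\beta}\Phi^j_{\eta_j}(y)\quad(y\in\mathcal C),\qquad\eta_j=c_0\theta(1+j)^{-2},$$
on each cube of generation $j$. By (C1), every $v_j$ is smooth. By (C3), the sequence converges uniformly to a Lipschitz function $v$. This function is smooth outside the intersection of all generations, which is a compact null set. For $0<\beta'<\beta$, interpolation gives
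$$\|v_{j+1}-v_j\|_{C^{1,\beta'}}\le C(h)\,r_j^{\beta-\beta'}\eta_j^{-\beta'}.$$
These bounds are summable, so $v\in C^{1,\beta'}$.

On a cube of generation $j$, write $\tilde v(y)=r_j^{-1-\beta}v(c+r_jy)$. By construction,
$$|\tilde v|\le2\ \text{ on }2\mathcal C,\qquad\tilde v=\Phi^j_{\eta_j}\ \text{ on }2\mathcal C\setminus\textstyle\bigcup\frac12B_i. \tag{3.4}$$
If generation $j$ is a switch, then $\tilde v=-z+w$ on $2\mathcal C$, where
$$\operatorname{supp}w\subset\tfrac12\mathcal C\cap\{|z|\le h\},\qquad|w|\le2h,\qquad|\nabla w|\le C. \tag{3.5}$$
The last constant is independent of $h$, $p$ and $\theta$.

## 4. Oscillation of the Scheme

### 4.1. Set-up

We work with the energy $\int(v\rho+\kappa\rho^m/(m-1))$. Its scheme with step $\tau$ coincides with that of Section 2 for the potential $(v+\|v\|_\infty)/\kappa$ and the step $\kappa\tau$. So Lemmas 2.5 and 2.6 apply, with $\kappa\pi$ in place of $\pi$.

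Fix $k\ge k_0$ and let $j_*=(k+1)p$. For now $\varepsilon>0$. In the variables of a cube of generation $j$, the parameters of the kernel become
$$\tau_j=\frac\tau{r_j^{1-\beta}},\qquad\varepsilon_j=\frac\varepsilon{r_j^2}.$$
Put $\alpha_j=\varepsilon_j/\tau_j=\varepsilon/(\tau r_j^{1+\beta})$ and $d_j=\max\{\tau_j,\alpha_j\}$. We assume
$$d_*/2\le d_{j_*}\le d_*. \tag{4.1}$$

We now build an approximate solution that follows the tubes in generations $j<j_*$ and goes straight through generation $j_*$. Accordingly, generation $j_*$ is treated as having $\Phi^{j_*}=-z$, no children, and the single tube $Q_0\times[-2,2]$, with a fixed $c_0\le\frac1{100}$. The exit ports are given by $a_{j_*}=0$ and $a_j=\varsigma_j(a_{j+1})$. There are $k$ switches before generation $j_*$, so
$$a_0=k\bmod2 .$$

Let $\zeta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\zeta^{(l)}|\le C\min\{\zeta,1-\zeta\}^{3/4}$ for $1\le l\le4$. The usual construction from $e^{-1/t}$ has this property. Put
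$$R=\zeta(8-8|z|),\qquad\chi_t(\xi)=\prod_i\zeta\Big(\frac{\xi_i}t-1\Big)\,\zeta\Big(\frac{1-\xi_i}t-1\Big),$$
$$\theta_{-1}=\theta,\qquad\theta_j=\frac\theta{(1+j)^2}+\frac\theta{(1+j_*-j)^2}\quad(0\le j\le j_*).$$
Consecutive $\theta_j$ differ by a factor of at most $4$, and $\sum\theta_j\le5\theta$.

For $0\le j<j_*$, define
$$f_j(x)=R(x)\Big(1-R\Big(\frac{x-c_i}{\lambda_j}\Big)\Big)\frac{\chi_{\theta_j}(\xi)}{N_j|\partial_z\Phi^j|\det D}$$
on the inlet and on the outlet $a_{j+1}$ of each child $B_i$, and $f_j=0$ elsewhere. Let $f_{j_*}=R\,\chi_{\theta_{j_*}}(\xi)/|Q_0|$ on its straight tube. On the two half-infinite tubes $Q_0\times\mathbb R_-$ and $Q_{a_0}\times\mathbb R_+$, let
$$f_{-1}(t,x)=(1-R)\frac{\chi_\theta(\xi)}{|Q_0|}\,\zeta(z-t+L+4)\,\zeta(t+3-z),\qquad0\le t\le L+1.$$
On $2\mathcal C$ this function does not depend on $t$.

The initial density is
$$\rho_0=A_0\frac{\chi_\theta(\xi)}{|Q_0|}\,\zeta(z+L+4)\,\zeta(-1-z)\quad\text{on }Q_0\times\mathbb R,$$
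where $A_0$ normalizes the mass. It does not depend on $k$. For small $\theta$ we have $A_0\le2/(L+1)$. Set $A_{j+1}=A_j/(N_j\lambda_j^{n-1+\beta})$ and
$$\sigma(t,x)=A_0f_{-1}(t,x)+\sum_{j=0}^{j_*}\ \sum_{c}A_jf_j\Big(\frac{x-c}{r_j}\Big),$$
where $c$ runs over the centres of generation $j$. Then $\rho_0\le\sigma(0)$.

In the variables of a cube of generation $j$, write $\tilde\sigma(y)=\sigma(t,c+r_jy)/A_j$. The function $v+\kappa\pi(\sigma)$ becomes
$$\tilde\varphi=\tilde v+q_j\tilde\sigma^{m-1},\qquad q_j=\kappa\,\pi(A_j)\,r_j^{-1-\beta}.$$
By (3.2), $q_{j+1}/q_j\le\frac14$ at a branching generation. At a switch this ratio is at most $C(h)$. Hence, for $p$ large in terms of $h$,
$$q_j\le2\kappa\,2^{-j},\qquad d_j\le d_*2^{-(j_*-j)}. \tag{4.2}$$

### 4.2. One Step

In the next two lemmas, kernels have the parameters $(\varepsilon_j,\tau_j)$. As in Appendix A, $\hat x=(\mathrm{id}+\tau_j\nabla\varphi)^{-1}(x)$.

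**Lemma 4.1** (Resolved Generations). *There are an exponent $b=b(n,m)$ and constants $C_j$ with the property below. The constants depend on $h$ only when $j<j_*$ is a switch, and otherwise equal a fixed $C$. Put $e_j=C_j\theta_j^{-b}(d_j+q_j)$, and assume*
$$\sum_{j=0}^{j_*}e_j\le\theta,\qquad\tau\|v\|_\infty\le\frac1{64}. \tag{4.3}$$
*Consider a cube of generation $j\le j_*$, and let $\ell=c_0\theta_j$. There is a function $\varphi$ satisfying the hypotheses of Appendix A, with $K\le C_j\theta_j^{-b}$, such that:*

1. $\|f_jP_\varphi-f_j-\tau_j\operatorname{div}(f_j\nabla\Phi^j)\|_1\le\tau_je_j$.
2. *If $x\in\operatorname{supp}f_j$ and $|y-\hat x|\ge\ell$, then $\tilde\varphi(y)\ge\varphi(y)-|y-\hat x|^2/(8\tau_j)$.*
3. *If $j<j_*$, then $\|f_jP_{\tilde\varphi}-f_jP_\varphi\|_1\le\tau_je_j$.*
4. *If $j=j_*$, then $\tilde\varphi=\varphi+w$ on $\frac32\mathcal C$.*

*Statements 1–3 persist, with the same $\varphi$, if $\sigma$ is replaced by any bounded non-negative function inside the cubes $\frac12B$, for $B$ of generation $j_*$.*

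*Proof.* Let $U=\frac32\mathcal C\setminus\bigcup\frac34B_i$. Take a fixed cutoff $\psi$ equal to $1$ on $U$ and supported in the interior of $2\mathcal C\setminus\bigcup\frac12B_i$. On its support, $\tilde\sigma$ consists of $f_j$ and of the terms of the parent and the children. The latter terms are seen only where their tubes are straight. So their bounds do not involve the geometry of a neighbouring switch.

The function $g=\psi^{16}\tilde\sigma$ is bounded and satisfies
$$|\nabla^lg|\le C_j\theta_j^{-4}g^{3/4}\qquad(1\le l\le4),$$
because bounds of this type are preserved by sums and products. Since $m-1>1$, the chain rule shows that $g^{m-1}\in C^4$, with a norm polynomial in $1/\theta_j$. Define
$$\varphi=\Phi^j_\ell+q_jg^{m-1}.$$
For some $K$ polynomial in $1/\theta_j$, we have
$$|\nabla^l\varphi|\le K\quad(1\le l\le4),\qquad\|f_j\|_{C^2}\le K,\qquad\|\varphi-\Phi^j_\ell\|_{C^2}\le Kq_j .$$
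After enlarging $b$ and $C_j$, assumption (4.3) implies
$$\tau_jK\le\ell,\qquad Kq_j\le1,\qquad\tau_j\le\ell^2/128.$$
In particular $\tau_j\le\lambda_j^2/128$ for every $j<j_*$.

The open $3\ell$-neighbourhood of $\operatorname{supp}f_j$ lies in $U$ and in the interior of the tubes. Thus $\Phi^j_\ell=\Phi^j_{\eta_j}=\Phi^j$ on its $2\ell$-neighbourhood. Statement 1 now follows from Lemma A.1, and statement 4 from (3.5).

We turn to statement 2. If $y\in2\mathcal C$, then (3.4) gives $\tilde\varphi(y)-\varphi(y)\ge-5\ge-\ell^2/(8\tau_j)$. If $y\notin2\mathcal C$, then $|y-\hat x|\ge\frac12$, and
$$\varphi(y)=-y_n\le8|y-\hat x|^2\le\frac{|y-\hat x|^2}{16\tau_j}.$$
Since $\tilde\varphi\ge\tilde v$, it remains to show that $\tau|v(y)|\le|y-\hat x|^2/16$ in the original variables.

Consider the given cube and its ancestors. Let $i\le j$ be the first generation whose doubled cube does not contain $y$. Then $|y-\hat x|\ge r_i/2$. If $i=0$, use (4.3). Otherwise (3.4) gives
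$$\tau|v(y)|\le2\tau r_{i-1}^{1+\beta}=2\tau_{i-1}\lambda_{i-1}^{-2}r_i^2\le r_i^2/64 .$$

Finally, let $j<j_*$. Then $\tilde\varphi=\varphi$ on $B(\hat x,\ell)$, because $|x-\hat x|\le\ell$. Lemma A.2 bounds the difference in statement 3 by $C\|f_j\|_1\varepsilon_j/\ell^2$, which is at most $\tau_je_j$ for suitable $b$ and $C_j$. For the last assertion, note that the modified region enters statements 2 and 3 only through the inequality $\tilde\varphi\ge\tilde v$. ∎

The next lemma says that the last switch is invisible, whatever the ratio between the time step and the blur.

**Lemma 4.2** (The Unresolved Switch). *Assume (4.1), (4.2), (4.3) and $d_*\le\theta$. Let $h$ be small in terms of $\theta,d_*$, and let $\kappa$ be small in terms of $\theta,d_*,h$. Write $f=f_{j_*}$. There is a function $\tilde f$ with $0\le\tilde f\le3f$, equal to $f$ outside $\frac12\mathcal C$, such that, after replacing $f$ by $\tilde f$ in $\sigma$,*
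$$\|\tilde fP_{\tilde\varphi}-\tilde f+\tau_{j_*}\partial_zf\|_1\le C\theta\tau_{j_*}.$$
*If $\alpha_{j_*}\le\theta^3d_*^2$, one can take $\tilde f=f$.*

*Proof.* Drop the index $j_*$ from $\tau,\varepsilon,\alpha,q$, and let $P=P_\varphi$. By Lemma 4.1, it suffices to show that
$$\|(\tilde fP_{\tilde\varphi}-\tilde f)-(fP-f)\|_1\le C\theta\tau. \tag{4.4}$$

*Case 1: $\alpha\le\theta^3d_*^2$.* By (4.1), $\tau\in[d_*/2,d_*]$. Put $\ell'=\theta d_*$ and take $h\le\theta^2d_*/16$. The points $x$ with $|\hat x_n|<2\ell'$ carry $f$-mass at most $C\ell'\le C\theta\tau$, since $f$ and the Jacobian of $\hat x\mapsto x$ are bounded.

For the other points of $\operatorname{supp}f$, we have $w=0$ on $B(\hat x,\ell')$. Outside that ball,
$$w(y)\ge-2h\ge-|y-\hat x|^2/(8\tau).$$
Together with statements 2 and 4 of Lemma 4.1, this allows us to apply Lemma A.2. The two kernels differ by at most $C\varepsilon/\ell'^2\le C\theta\tau$. So (4.4) holds with $\tilde f=f$.

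*Case 2: $\alpha>\theta^3d_*^2$.* Now $\tau$ may be arbitrarily small, and the density must adapt to $w$. Below, $C_*$ denotes constants that depend on $\theta$ and $d_*$ but not on $h$.

For a function $g$ supported in $\frac12\mathcal C$ with $\operatorname{Lip}g\le h$, set
$$\omega=e^{-2(w+g)/\alpha},\qquad u=1+\zeta(2-4|z|)\,(\omega\,P\omega-1).$$
By (3.5),
$$\|\omega-1\|_\infty+\|\nabla\omega\|_1\le C_*h,\qquad\operatorname{Lip}\omega\le C_*. \tag{4.5}$$
For small $h$ we have $|\log\omega|\le\frac12$, and hence $\frac13\le u\le3$. Differentiating under the integral gives
$$\nabla P\omega=P\nabla\omega-\tfrac2\alpha\big(P(\omega\nabla\varphi)-P\omega\,P\nabla\varphi\big),$$
so $\operatorname{Lip}u\le C_*$.

Consider the map $g\mapsto qf^{m-1}(u^{m-1}-1)$. Its values are supported in $\frac12\mathcal C$ and have Lipschitz constant at most $C_*q$. The map itself is $C_*q$-Lipschitz for the uniform norm. For small $\kappa$ it therefore has a fixed point $g$. Put $\tilde f=fu$. With this choice, the new function $\tilde\varphi$ equals $\varphi+w+g$ on $\frac32\mathcal C$.

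Let $\bar P=P_{\varphi+w+g}$. Lemma A.2, with radius $\frac14$, gives
$$\|\tilde fP_{\tilde\varphi}-\tilde f\bar P\|_1\le C\varepsilon\le C\theta\tau. \tag{4.6}$$

We first estimate the action of $\bar P$ on $\bar f=f\,\omega\,P\omega$. Introduce the antisymmetric kernel
$$\mathcal A(x,y)=f(x)P(x,y)-f(y)P(y,x).$$
Since $\bar P(x,y)=P(x,y)\,\omega(y)/P\omega(x)$, we have the exact identity
$$(\bar f\bar P-\bar f)(y)=\omega(y)^2(fP-f)(y)+\omega(y)\int\mathcal A(x,y)\big(\omega(x)-\omega(y)\big)dx .$$
The logarithms of $e^{-2\varphi/\alpha}$ and of its Gaussian convolution $Z_\varphi$ are $C_*$-Lipschitz. Hence $|\log(P(x,y)/P(y,x))|\le C_*|x-y|$, and
$$P(x,y)\le C_*G_\varepsilon(x-y),\qquad|\mathcal A(x,y)|\le C_*|x-y|\,G_\varepsilon(x-y).$$
Also $\|fP-f\|_1\le C_*\tau$ by Lemma 4.1. Using (4.5) and $\varepsilon\le\tau$, we obtain
$$\|(\bar f\bar P-\bar f)-(fP-f)\|_1\le C_*h\tau+C_*\varepsilon\|\nabla\omega\|_1\le C_*h\tau. \tag{4.7}$$

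It remains to compare $\bar f$ with $\tilde f$. They coincide for $|z|\le\frac14$. Let
$$I=\int(|z|-h)_+^2\,|\omega-1|,\qquad I'=\int(|z|-h)_+^2\,P|\omega-1| .$$
The Gaussian bound on $P$ and (4.5) give $I'\le C_*(I+\varepsilon h)$. For $|z|>h$ we have $w=0$, so the fixed point equation gives
$$|\omega-1|\le C_*|g|\le C_*q\big(|\omega-1|+P|\omega-1|\big).$$
Thus $I\le C_*q(I+\varepsilon h)$, and $I+I'\le C_*\varepsilon h$ for small $\kappa$. Since $h\le\frac18$,
$$\|\tilde f-\bar f\|_1\le C(I+I')\le C_*h\tau. \tag{4.8}$$
Choose $h$ with $C_*h\le\theta$. As $\bar P$ is an $L^1$ contraction, (4.6)–(4.8) imply (4.4). ∎

From now on $\sigma$ includes this modification, which preserves $\rho_0\le\sigma(0)$.

**Proposition 4.3.** *For every small $\theta$, the other parameters in (3.3) can be chosen, with $L$ arbitrarily large, so that the following holds. If $k\ge k_0$ and (4.1) is satisfied, then*
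$$\|\sigma(t)P_{v+\kappa\pi(\sigma(t+\tau))}-\sigma(t+\tau)\|_1\le C\theta A_0\tau\qquad(0\le t\le L+1-\tau).$$

*Proof.* By (4.2) and the definition of $\theta_j$,
$$\sum_je_j\le\theta^{-b}\Big(Cd_*+C(h)\sum_{i\ge p}(1+i)^{2b}2^{-i}+C(h)\kappa\Big).$$
Here we used that every resolved switch satisfies $j_*-j\ge p$. Choose $d_*\le\theta$ so that the first contribution is at most $\theta/3$, and then $h$ as in Lemma 4.2. Choose $p$ so that (4.2) holds and the second contribution is at most $\theta/3$. For any $L$, assumption (4.3) then holds when $\kappa$ is small and $k_0$ is large. None of these choices depends on $k$.

A rescaled $L^1$ error of size $\tau_j$ in every cube of generation $j$ contributes in total
$$N_0\cdots N_{j-1}\,A_j\,r_j^n\,\tau_j=A_0\tau. \tag{4.9}$$
Hence the errors in Lemmas 4.1 and 4.2 sum to at most $C\theta A_0\tau$.

For $f_{-1}$, apply Lemmas A.1 and A.2 to $\varphi=-z+\kappa\pi(\psi^{16}\sigma(t+\tau))$, where the cutoff $\psi$ vanishes near $\frac12\mathcal C$ and equals $1$ outside $\frac34\mathcal C$. This function agrees with $v+\kappa\pi(\sigma(t+\tau))$ on a fixed neighbourhood of $\operatorname{supp}f_{-1}(t)$. The lower bound in Lemma A.2 holds for small $\tau$, because $v$ is bounded and $\varphi$ grows linearly. Since $(\partial_t+\partial_z)f_{-1}=-\partial_zR\,\chi_\theta/|Q_0|$, we obtain
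$$\Big\|f_{-1}(t)P_{v+\kappa\pi(\sigma(t+\tau))}-f_{-1}(t+\tau)-\tau\,\partial_zR\,\frac{\chi_\theta}{|Q_0|}\Big\|_1\le C(L,\theta)(d_0+\kappa)\tau .$$
This is at most $\theta\tau$ for small $\kappa$ and large $k_0$.

It remains to add the first-order terms. By (3.1), they are supported where one of the ramps $R$ varies. Consider the two ramps of a cube of generation $j$, which lie over $Q_0$ and $Q_{a_j}$. In its own variables, the cube contributes $-\tau_j\partial_zR\,\chi'/|Q_0|$, and its parent (or $f_{-1}$) contributes $\tau_j\partial_zR\,\chi''/|Q_0|$. The amplitudes agree by the definition of $A_j$.

The profiles $\chi',\chi''$ take values in $[0,1]$, and equal $1$ outside a fraction $C\theta_j$ of the port. So the sum of the two terms has norm at most $C\theta_j\tau_j$. Use (4.9) and $\sum\theta_j\le5\theta$ to conclude. ∎

### 4.3. Multiple Steps

*Proof of Theorem 2.2.* Lemma 2.5 and Proposition 4.3 give, for every $\mu\in\mathcal P$,
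$$\|(S_{\varepsilon,\tau}\mu-\sigma(t+\tau))_+\|_1\le\|(\mu-\sigma(t))_+\|_1+C\theta A_0\tau. \tag{4.10}$$
Suppose that (4.1) holds with $\varepsilon=0$. Then it holds for all small $\varepsilon>0$, and $\sigma$ is independent of such $\varepsilon$ by the last assertion of Lemma 4.2. Lemma 2.6 and weak lower semicontinuity extend (4.10) to $\varepsilon=0$.

Iterating (4.10) and using $A_0\le2/(L+1)$, we find
$$\|(S_{\varepsilon,\tau}^l\rho_0-\sigma(l\tau))_+\|_1\le C\theta\qquad\text{whenever }l\tau\le L+1.$$

Set $E_a=Q_a\times[0,L+4]$. The terms of generation $j$ in $\sigma$ have total mass at most $3A_0r_j^{1-\beta}\|f_j\|_1\le C(h)A_02^{-j}$. For $t\in[L-1,L+1]$, the part of $f_{-1}(t)$ outside $E_{a_0}$ lies in $Q_0\times[-5,0]$ and has mass at most $5$. Therefore
$$\int_{\mathbb R^n\setminus E_{k\bmod2}}\rho^{\varepsilon,\tau}(t)\le C\theta+\frac{C(h)}{L+1}\qquad\text{for }t\in[L,L+1].$$
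In the order (3.3), choose $\theta$ and $L$ so that each term is at most $\delta/2$.

Finally, $r_{j_*}=r_p\vartheta^k$ with $\vartheta=\lambda^{p-1}h/16$. Take $k_0$ even, rename $k-k_0$ as $k$, and undo the scaling by $\kappa$. Then (4.1) becomes (2.3), with
$$c_1=\kappa d_*r_{(k_0+1)p}^{1-\beta},\qquad c_2=\kappa^{-1}d_*r_{(k_0+1)p}^{1+\beta},\qquad T_0=\kappa L,\qquad T=\kappa(L+1).\qquad∎$$

## 5. Convergence for More Regular Potentials

This section checks that the range of $m$ and $\beta$ in Theorem 2.2 cannot be enlarged. The argument follows the classical route to $L^1$ contraction [2, 7, 18]. We combine it with the device of Yamada and Watanabe [20] and a mollification estimate in the spirit of [10].

**Theorem 5.1.** *Let $n\ge1$, $m>1$, $\rho_0\in\mathcal P$, and let $v\ge0$ be Lipschitz. If $m>2$, assume also that $v\in C^{1,1-2/m}_{\rm loc}$. Then, along all sequences satisfying (2.1), $\rho^{\varepsilon,\tau}$ converges in $L^m((0,T)\times\mathbb R^n)$ to one and the same limit.*

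*Proof.* By Theorem 2.1 we must show that there is only one cluster point. By the $L^1$ contraction of Lemma 2.5, we may assume that $\rho_0$ is bounded.

*Step 1: a priori estimates.* Let $\bar v$ be a fixed mollification of $v$. For $\Lambda\ge1+2\|\bar v-v\|_\infty$, put $\sigma_\Lambda=\pi^{-1}(\Lambda+\bar v-v)$. Then $P_{v+\pi(\sigma_\Lambda)}=P_{\bar v}$, and $\sigma_\Lambda(x)\le(1+C|x-y|)\sigma_\Lambda(y)$ uniformly in $\Lambda$. Since $\sqrt\varepsilon\le C\tau$, estimate (A.1) gives
$$\sigma_\Lambda P_{\bar v}\le(1+C\tau)\sigma_\Lambda\le\sigma_{(1+C'\tau)\Lambda}.$$
By Lemma 2.5, the iterates $\rho^l$ are uniformly bounded up to time $T$.

Let $\gamma^l$ be the optimal plan of step $l$. By [6, Corollary 3.10 and proof of Proposition 3.13],
$$\sum_l\int|x-y|^2d\gamma^l\le C\tau,\qquad|\nabla(\rho^l)^m|(y)\le\frac C\tau\int|x-y|\,\gamma^l(x,y)\,dx+C\rho^l(y).$$
By Cauchy–Schwarz, every cluster point $\rho$ has a flux $\mathcal J=\nabla\rho^m+\rho\nabla v$ in $(L^1\cap L^2)((0,T)\times\mathbb R^n)$.

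*Step 2: no dissipation at the vacuum.* Let $\rho_1,\rho_2$ be two cluster points. For $\delta>0$, define $Y$ by $Y(0)=Y'(0)=0$ and $Y''=\delta^{-1}\mathbf 1_{(\delta,2\delta)}$, and put $Z(s)=sY'(s)-Y(s)$.

We have $\partial_t\rho_i\in L^2H^{-1}$, and $Y'(\rho_i)$ is a non-decreasing Lipschitz function of $\rho_i^m\in L^2H^1$. Under these conditions the Alt–Luckhaus chain rule ([2], [7, Lemma 4]) gives
$$\partial_tY(\rho_i)=\operatorname{div}(Y'(\rho_i)\mathcal J_i)-D_i-\nabla v\cdot\nabla Z(\rho_i),\qquad D_i=m\rho_i^{m-1}Y''(\rho_i)|\nabla\rho_i|^2, \tag{5.1}$$
with initial value $Y(\rho_0)$.

Fix $0\le\psi\in C_c^\infty([0,T)\times\mathbb R^n)$ and let $D=\iint\psi(D_1+D_2)$. Let $g$ be any of $Z(\rho_1)$, $Z(\rho_2)$ and $|Z(\rho_1)-Z(\rho_2)|$. Then $0\le g\le2\delta$. The measure of $\{\delta<\rho_i<2\delta\}\cap\operatorname{supp}\psi$ tends to $0$ with $\delta$, so
$$\iint\psi|\nabla g|\le o(1)\,\delta^{1-m/2}\sqrt D .$$
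If $m\le2$, this gives $|\iint\psi\nabla v\cdot\nabla g|\le o(1)\sqrt D$. If $m>2$, mollify $\nabla v$ at scale $\Lambda\delta^{m/2}$ and integrate the smooth part by parts. For each fixed $\Lambda$,
$$\Big|\iint\psi\nabla v\cdot\nabla g\Big|\le o(1)\,\Lambda^{1-2/m}\sqrt D+C\Lambda^{-2/m}.$$

Now test (5.1) with $\psi$ and subtract the weak form of (2.2). Since $\mathcal J_i=0$ a.e. on $\{\rho_i=0\}$,
$$D=o(1)-\sum_i\iint\psi\nabla v\cdot\nabla Z(\rho_i).$$
Let $\delta\to0$ and then $\Lambda\to\infty$. We conclude that $D\to0$ and $\iint\psi\nabla v\cdot\nabla g\to0$ for all three choices of $g$.

*Step 3: comparison.* Fix $\delta$ and let $s_i=Y(\rho_i)$ and $s=s_1-s_2$. We can write $Y'(\rho_i)\mathcal J_i=A(s_i)\nabla s_i+B(s_i)\nabla v$, where $A$ and $B$ are locally $\frac12$-Hölder and $A\ge m\delta^{m-1}$.

Test the difference of the equations (5.1) with $\psi\tanh(s/\eta)$. This is justified by spatial mollification, because $s\in L^\infty\cap L^2H^1$ and $\partial_ts\in L^2H^{-1}+L^1$. By Young's inequality, the term in which the gradient falls on $\tanh(s/\eta)$ is at most
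$$C(\delta)\iint\psi\,\frac{|s|}\eta\tanh'\Big(\frac s\eta\Big)\,(1+|\nabla s_2|^2),$$
which tends to $0$ with $\eta$. For $g=|Z(\rho_1)-Z(\rho_2)|$ we have $\operatorname{sign}(s)\nabla(Z(\rho_1)-Z(\rho_2))=\nabla g$ a.e. Hence
$$-\iint|s|\,\partial_t\psi\le\iint(|\mathcal J_1|+|\mathcal J_2|)|\nabla\psi|+D-\iint\psi\nabla v\cdot\nabla g .$$
Let $\delta\to0$. Then take for $\psi$ the product of a non-increasing function of $t$ and a spatial cutoff tending to $1$. Since $\mathcal J_i\in L^1$, we obtain $\rho_1=\rho_2$. ∎

## Conclusion

For porous medium energies in dimension $n\ge3$, the convergence theorem of [6] holds without extraction for all Lipschitz potentials exactly when $m\le2$. For $m>2$, the additional Hölder regularity needed is exactly $C^{1,1-2/m}$. Below it, a single potential defeats the classical JKO scheme and every continuous rule $\varepsilon(\tau)=o(\tau)$. The construction uses a third dimension to let tubes pass each other, and we do not know whether a planar example exists.

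## Appendix A. Useful Results

Throughout this appendix, $0<\varepsilon\le1$ and $\varphi\in C^4(\mathbb R^n)$, with $|\nabla^l\varphi|\le K$ for $1\le l\le4$ and $\tau K\le\frac14$. Constants depend only on $n$. The map $X=\mathrm{id}+\tau\nabla\varphi$ is a diffeomorphism, and we write $\hat x=X^{-1}(x)$. As a function of $y$, the kernel $P_\varphi(x,y)$ is proportional to $e^{-\mathcal E/\varepsilon}$, where
$$\mathcal E=|y-\hat x|^2+2\tau\big(\varphi(y)-\varphi(\hat x)-\nabla\varphi(\hat x)\cdot(y-\hat x)\big).$$
Note that $\frac34|y-\hat x|^2\le\mathcal E\le\frac54|y-\hat x|^2$.

**Lemma A.1.** *Let $\Gamma_y(\xi)$ be the probability density proportional to $\exp(-\xi\cdot DX(y)\xi/\varepsilon)$. Then*
$$|P_\varphi(x,y)-\Gamma_y(\hat x-y)|\le C\tau K\sqrt\varepsilon\,G_\varepsilon(\hat x-y). \tag{A.1}$$
*For $f\in C_c^2(\mathbb R^n)$,*
$$\|fP_\varphi-f-\tau\operatorname{div}(f\nabla\varphi)\|_1\le C\,|\operatorname{supp}f+B(0,1)|\,\|f\|_{C^2}\,(\tau^2K^2+\varepsilon).$$

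*Proof.* Evaluate the quadratic forms of $DX(\hat x)$ and $DX(y)$ at $y-\hat x$. Each is at least $\frac34|y-\hat x|^2$ and differs from $\mathcal E$ by at most $C\tau K|y-\hat x|^3$. Substituting either of them for $\mathcal E$ therefore changes $\varepsilon^{-n/2}e^{-\mathcal E/\varepsilon}$ by at most $C\tau K\sqrt\varepsilon\,G_\varepsilon(\hat x-y)$. Use the first in the normalizing integral and the second in the numerator. Since $|\det DX(\hat x)-\det DX(y)|\le C\tau K|y-\hat x|$, we obtain (A.1).

Let $g=(f\circ X)\det DX$, so that $fP_\varphi(y)=\int g(\hat x)P_\varphi(X(\hat x),y)\,d\hat x$. The density $\Gamma_y$ is even and at most $CG_\varepsilon$. So (A.1) and Taylor's formula give
$$\|fP_\varphi-g\|_1\le C\tau K\sqrt\varepsilon\,\|g\|_1+C\varepsilon\|\nabla^2g\|_1 .$$
Finally, $g$ is supported in $\operatorname{supp}f+B(0,1)$, and
$$\|g\|_{C^2}\le C\|f\|_{C^2},\qquad|g-f-\tau\operatorname{div}(f\nabla\varphi)|\le C\tau^2K^2\|f\|_{C^2}.\qquad∎$$

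**Lemma A.2.** *Let $\alpha=\varepsilon/\tau$. Suppose that $\varphi_1=\varphi_2$ and $|\varphi_i-\varphi|\le\alpha$ on $B(\hat x,\ell)$, and that*
$$\varphi_i(y)\ge\varphi(y)-\alpha-\frac{|y-\hat x|^2}{8\tau}\qquad(i=1,2)$$
*outside this ball. Then $\|P_{\varphi_1}(x,\cdot)-P_{\varphi_2}(x,\cdot)\|_1\le C\varepsilon/\ell^2$.*

*Proof.* We may assume $\varepsilon\le\ell^2$. The kernel $P_{\varphi_i}(x,\cdot)$ is proportional to $\exp(-\mathcal E/\varepsilon-2(\varphi_i-\varphi)/\alpha)$. This weight has mass at least $c\,\varepsilon^{n/2}$ on the ball. Outside the ball it is at most $Ce^{-|y-\hat x|^2/2\varepsilon}$. So each kernel gives mass at most $C\varepsilon/\ell^2$ to the complement of the ball, and the two kernels have the same conditional law on the ball. ∎
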